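\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,tabularx,booktabs}
\newtheorem{prop}{Proposition}

\begin{document}
\title{Differential Game Analysis of the Limits of One-Way Cost Sharing in an Automotive Supply Chain under Carbon Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of One-Way Cost Sharing}
\institute{}
\maketitle

\begin{abstract}
Cheng, Yao and Wang study a differential game with carbon trading in which a vehicle manufacturer reimburses part of the promotion costs of $n$ retailers. We ask how close this instrument can come to the centralized profit when the rates follow any continuous schedule in time and reputation, announced in advance. We keep their prices, start from zero reputation, and assume that the centralized solution has a steady state. We consider feedback equilibria with Lipschitz strategies and continuously differentiable value functions.

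Let $\sigma$ be the retailers' share of the sales margin. We prove that no schedule attains the centralized profit. The loss is at least of order $L^{-2}$ for large $L$, where $L$ bounds the rate at which efforts fall as reputation rises. For $\sigma\le 1/2$ and all large $L$, we construct a schedule and an equilibrium that meet this bound exactly. We also prove that whenever the loss tends to zero, the manufacturer's share of the profit tends to $1-2\sigma$. Hence, without lump-sum transfers, the loss can be made arbitrarily small while the manufacturer earns a given nonnegative reservation profit if and only if that profit is at most a fraction $1-2\sigma$ of the centralized profit.
\end{abstract}

\section{Introduction}

The low-carbon reputation of a vehicle brand is built jointly. The manufacturer invests in cleaner technology, the retailers promote it, and all of them sell more as a result. Under carbon trading, higher sales also raise the manufacturer's return on emission reduction. Each firm collects only part of the benefit of its own effort, so the chain underinvests. A common remedy is one-way cost sharing, in which the manufacturer pays a fraction of each retailer's promotion cost.

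This remedy has been studied extensively. J{\o}rgensen et al.~\cite{jsz,jtz} showed in goodwill models that it can benefit both members of a channel. Cheng et al.~\cite{cyw} introduced a model with carbon trading and $n$ retailers who compete in price. They computed a decentralized equilibrium and a feedback Stackelberg equilibrium, and found in numerical experiments that both sides prefer the second. These studies evaluate the rate that the leader selects at each instant. They leave open how much more the same instrument could achieve under other rules for the rate.

The coordination results known to us use additional instruments. Zhang et al.~\cite{zglh} used subsidies in both directions, and He et al.~\cite{hps} combined cost sharing with revenue sharing. J{\o}rgensen and Zaccour~\cite{jz} used incentive strategies that react to the partner's action. Benchekroun and Long~\cite{bl} induced efficiency through a stock-dependent tax levied by an outside regulator. Athanassoglou~\cite{ath} let a regulator's transfers depend on the gap between the stock and a target path. On the side of inefficiency, Ba\c{s}ar and Zhu~\cite{bz} bounded the price of anarchy of scalar linear-quadratic games with fixed payoffs. We know of no earlier result for such goodwill games that bounds the loss over all state-dependent one-way schedules, or that shows such a schedule can make the loss arbitrarily small.

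We obtain both results in the model of \cite{cyw}, under the assumptions of Section~2. Prices are those of \cite{cyw}, and equilibria are \emph{regular}, meaning that strategies are Lipschitz and value functions are $C^1$. We prove a positive lower bound on the loss of every schedule. When the retailers' margin share $\sigma$ is at most $1/2$, we construct schedules that attain the bound and whose loss tends to zero. All efforts in the construction are nonnegative and all rates lie in $[0,1)$, both on and off the equilibrium path. Finally, we show that a vanishing loss forces the manufacturer's profit share to $1-2\sigma$. This decides exactly when a manufacturer with a nonnegative reservation profit would accept near-coordination.

Several ideas have earlier sources. The contrast between exact and approximate efficiency under a balanced budget appears in static teams, in the work of Holmstr\"om~\cite{hol} and of Legros and Matthews~\cite{lm}. Indexing payments to a target path is the idea used in \cite{ath}. That feedback strategies can crowd out contributions to a common stock was shown by Fershtman and Nitzan~\cite{fn}. There it is a source of inefficiency, while our construction uses it to remove inefficiency. The lower bounds use one step of policy improvement \cite{how}.

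Section~2 sets out the game. Section~3 states the bounds and the construction, Section~4 gives a numerical example, and Section~5 concludes. All proofs are in the appendices.

\section{Problem assumptions and notations}

Player $0$ is the manufacturer and players $1,\dots,n$ are the retailers. The index $j$ runs over all players and the index $i$ over retailers. We measure each effort by its effect on reputation. Table~\ref{tab1} relates our notation to that of \cite{cyw}.

\begin{table}[ht]
\centering
\caption{Notations and their meaning in the model of \cite{cyw}.}\label{tab1}
\begin{tabularx}{\textwidth}{lX}
\toprule
\textbf{Notation} & \textbf{Description}\\ \midrule
$G$ & Low-carbon reputation. Retailer $i$ sells $\theta q_iG$ vehicles.\\
$u_0,\ u_i$ & Emission reduction effort $\mu_mE_m$ and promotion effort $\mu_rE_{r_i}$.\\
$a,\ b,\ \beta$ & Effort productivities $a=\mu_m^2/\lambda_m$, $b=\mu_r^2/\lambda_r$, $\beta=nb$. In sums over players, $a_0=a$ and $a_i=b$.\\
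$m$ & Manufacturer's margin per unit of reputation, $(p-p_c)\theta\sum_iq_i$, where $p$ is the wholesale price and $p_c$ the carbon price.\\
$r_i,\ r$ & Retailer $i$'s margin $\theta p_iq_i$, and $r=\sum_ir_i$.\\
$s,\ \sigma$ & Total margin $s=m+r$ and retailers' share $\sigma=r/s$.\\
$\kappa$ & Carbon trading coefficient $p_c\omega\theta\sum_iq_i/\mu_m$.\\
$\rho,\ \delta,\ K$ & Discount rate, decay rate, and $K=\rho+\delta$.\\
$x_i$ & Fraction of retailer $i$'s cost paid by the manufacturer.\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Model Assumptions}

\paragraph{\bfseries Assumption 1.}
Efforts are nonnegative, and reputation follows
\[
\dot G=\sum_ju_j-\delta G,\qquad G(0)=0.
\]
Write $\|h\|^2=\int_0^\infty e^{-\rho t}h(t)^2dt$. An effort path is \emph{admissible} if $\|u_j\|<\infty$ for all $j$. Along such a path, $\|G\|<\infty$ and $e^{-\rho t}G(t)^2\to0$.

\paragraph{\bfseries Assumption 2.}
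Each player maximizes the discounted integral of its profit flow,
\[
\pi_0=mG+\kappa Gu_0-\frac{u_0^2}{2a}-\sum_i\frac{x_iu_i^2}{2b},\qquad
\pi_i=r_iG-\frac{(1-x_i)u_i^2}{2b}.
\]
Here $a,b,m,r_i,\rho,\delta>0$ and $\kappa\ge0$. The total flow $\pi=sG+\kappa Gu_0-\sum_ju_j^2/(2a_j)$ does not involve the rates.

These are the payoffs of \cite{cyw} without the constant value of the free carbon quota. Retail prices do not enter the dynamics, so the prices found in \cite{cyw} remain an equilibrium under any subsidy. We hold them fixed, also in the centralized benchmark.

\paragraph{\bfseries Assumption 3.}
The centralized solution has a steady state. Precisely,
\[
\rho+2\delta>2a\kappa,\qquad
\Delta:=(\rho+2\delta-2a\kappa)^2-4a(a+\beta)\kappa^2>\rho^2 .
\]
This holds for all sufficiently small carbon prices. We put
\[
\alpha=\frac{\rho+2\delta-2a\kappa-\sqrt\Delta}{2(a+\beta)},\qquad
\nu=\kappa+\alpha,\qquad
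\gamma=\frac{\sqrt\Delta-\rho}{2},\qquad
w=\frac{s}{\rho+\gamma}.
\]
Then $\alpha\ge0$ and
\begin{equation}\label{ric}
(\rho+2\delta)\alpha=a\nu^2+\beta\alpha^2,\qquad
\gamma=\delta-a\nu-\beta\alpha\in(0,\delta],\qquad w\ge s/K.
\end{equation}

\paragraph{\bfseries Assumption 4.}
A \emph{schedule} is a family of continuous functions $x_i:[0,\infty)^2\to[0,1)$ of $(t,G)$. It is fixed before play begins, and there are no other transfers. The manufacturer is bound by the schedule but does not commit to its own effort.

\paragraph{\bfseries Assumption 5.}
Given the schedule, the firms play a \emph{regular equilibrium}. It consists of strategies $u_j(t,G)\ge0$ and value functions $V_j(t,G)$ on $[0,\infty)^2$ with the following properties.
\begin{enumerate}
\item Each $u_j$ is continuous, and Lipschitz in $G$ uniformly in $t$. The strategies generate an admissible path from every initial point.
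\item Each $V_j$ is $C^1$, and $|V_j|\le C(1+G^2)$ for some constant $C$.
\item Given the other strategies, $u_j$ attains the maximum in the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{hjb}
\rho V_j-\partial_tV_j=\max_{u_j\ge0}\Big[\pi_j+V_j'\Big(\sum_ku_k-\delta G\Big)\Big],
\qquad V_j'=\partial_GV_j .
\end{equation}
\end{enumerate}
Since $e^{-\rho t}V_j\to0$ along admissible paths, integrating \eqref{hjb} shows that $V_j$ is player $j$'s profit and that no admissible deviation pays, from any initial point.

\section{Model formulation}

We first compute two benchmarks. We then bound the performance of every schedule and construct schedules that meet the bound.

\subsection{Centralized and Stackelberg models}

The feedback Stackelberg equilibrium of \cite{cyw} is recomputed here from the HJB equations, in a form that displays its loss.

\begin{prop}\label{p1}
\textup{(i)} The centralized value function and efforts are
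\[
W^*(G)=\frac\alpha2G^2+wG+J^*,\qquad u_0^*=a(\nu G+w),\qquad u_i^*=b(\alpha G+w),
\]
where $J^*=(a+\beta)w^2/(2\rho)$ is the centralized profit. The reputation trajectory is $G^*(t)=(a+\beta)w(1-e^{-\gamma t})/\gamma$.

\textup{(ii)} Let $\sigma\le2/3$, $D_i=r_i/(\rho+\gamma+b\alpha/2)$ and $D=\sum_iD_i$. The feedback Stackelberg equilibrium with affine efforts is a regular equilibrium of a schedule. Its total profit falls short of $J^*$ by
\[
\frac1{2\rho}\Big[aD^2+b\sum_i(D-D_i/2)^2\Big]\le\sigma^2J^*,
\]
and the manufacturer earns at least $(1-\sigma)^2J^*$.
\end{prop}

See \ref{appA} for the proof. For any regular equilibrium we write
\[
W=\sum_jV_j,\qquad \ell(t,G)=W^*(G)-W(t,G)\ge0,
\]
and we call $\ell_0=\ell(0,0)$ its \emph{loss}.

\subsection{Lower bounds for all subsidy schedules}

For $L\ge0$, say that an equilibrium has \emph{crowding-out at most $L$} if
\[
G\longmapsto \sum_ju_j(t,G)-\tfrac12u_i(t,G)+LG
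\]
is nondecreasing for every $t$ and every retailer $i$. This limits how quickly efforts are withdrawn when reputation rises. The weight $1/2$ on the retailer's own effort comes from its quadratic cost. Every regular equilibrium has this property for some finite $L$, for example the sum of the Lipschitz constants of the strategies.

\begin{prop}\label{p2}
Consider any schedule and any regular equilibrium of it.

\textup{(i)} If crowding-out is at most $L$, then
\begin{equation}\label{lb}
\ell_0\ \ge\ \frac a{2\rho}\min\Big\{\frac{r^2}{(K+L)^2},\ \frac{w^2}2\Big\}.
\end{equation}
In particular, the centralized profit is never attained.

\textup{(ii)} If some retailer's rate never exceeds $\bar x<1$, then
\[
\ell_0\ \ge\ \frac{(1-\bar x)^2w^2}{\rho\,(2a^{-1/2}+4b^{-1/2})^2}.
\]

\textup{(iii)} There is a constant $C$, depending only on the model parameters, such that
\[
\Big|V_i(0,0)-\frac{2r_i}{s}J^*\Big|\le C\big(\sqrt{\ell_0}+\ell_0\big),\qquad
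\big|V_0(0,0)-(1-2\sigma)J^*\big|\le C\big(\sqrt{\ell_0}+\ell_0\big).
\]
\end{prop}

The proof is in \ref{appB}. Parts (ii) and (iii) do not involve $L$, so steeper strategies cannot evade them. The amount $2r_iJ^*/s$ is retailer $i$'s gross revenue along the centralized trajectory. Part (iii) therefore says that near-coordination requires the manufacturer to bear almost the whole cost of promotion.

\subsection{Reputation-indexed subsidy model}

Let $\xi=\sqrt{1+a/\beta}$ and
\[
L_0=\max\Big\{(a+\beta)\nu,\ \frac{\beta(\rho+2\gamma)}a,\ \frac\gamma{\xi-1}\Big\}.
\]

\begin{prop}\label{p3}
Let $\sigma\le1/2$, $L>L_0$ and $d=r/(K+L)$. Some schedule has a regular equilibrium with crowding-out at most $L$ in which
\begin{align}
\ell_0&=\frac{ad^2}{2\rho}=\frac{a\,r^2}{2\rho\,(\rho+\delta+L)^2},\label{opt}\\
V_0(0,0)&=(1-2\sigma)J^*+\frac{ad^2}{2\rho}+\frac{bd}2\Big(\frac w\rho+\frac{2\alpha J^*}{s}\Big).\label{v0}
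\end{align}
The value \eqref{opt} is the minimum loss over all schedules and all regular equilibria with crowding-out at most $L$.
\end{prop}

The construction is in \ref{appC}. Equations \eqref{opt} and \eqref{v0} also show that the order $\sqrt{\ell_0}$ in Proposition~\ref{p2}(iii) cannot be improved.

The obstacle to coordination is that a one-way subsidy pays nothing towards the manufacturer's own effort. Our schedule gives it an indirect incentive. When reputation falls behind $G^*(t)$, the retailers are induced to promote much more, mostly at the manufacturer's expense. Reputation then returns to the target so quickly that a small shortfall hardly affects the retailers. Nearly the whole cost of the shortfall lands on the manufacturer, whose marginal value of reputation is thus nearly that of the chain.

\subsection{Participation of the manufacturer}

The manufacturer will accept a schedule only if it earns at least some reservation profit $v$. The preceding results determine when this is compatible with near-coordination.

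\begin{prop}\label{p4}
For $v\ge0$, the following statements are equivalent.
\begin{enumerate}
\item For every $\varepsilon>0$, some schedule has a regular equilibrium with $\ell_0<\varepsilon$ and $V_0(0,0)\ge v$.
\item $v\le(1-2\sigma)J^*$.
\end{enumerate}
\end{prop}

\begin{proof}
The first statement implies the second by Proposition~\ref{p2}(iii). The second, together with $v\ge0$, gives $\sigma\le1/2$. Proposition~\ref{p3} with $L\to\infty$ then gives the first. $\blacksquare$
\end{proof}

For $v=0$ the condition is $\sigma\le1/2$. With identical retailers it reads $p_c\le p-p_i$, so a higher carbon price can remove the possibility of near-coordination.

Suppose instead that $\sigma\le2/3$ and that the manufacturer can insist on its Stackelberg profit. Then $v\ge(1-\sigma)^2J^*>(1-2\sigma)J^*$. The loss is therefore bounded away from zero, uniformly over all schedules and regular equilibria that it would accept.

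\section{Numerical analysis}

We use the parameter values of \cite{cyw}, with $n=6$, $\rho=0.6$, $\delta=0.8$ and $p_c=1$. That paper does not list the retailers' potential sales, which we set to $6$ each. This gives $p_i=50/9$, $q_i=5$ and
\[
a=0.008,\qquad b=0.0025,\qquad \kappa=3.6,\qquad m=252,\qquad r=100 .
\]
Hence $\sigma\approx0.284$, $\gamma\approx0.770$, $J^*\approx1265.1$ and $L_0\approx4.01$.

Table~\ref{tab2} evaluates the closed-form profits. Its first row is the affine equilibrium without subsidies. If $\hat\alpha,\hat\gamma$ denote $\alpha,\gamma$ computed with $\beta=0$, that equilibrium has $V_i'=r_i/(\rho+\hat\gamma)$ and $V_0'=\hat\alpha G+(m+\hat\alpha b\sum_iV_i')/(\rho+\hat\gamma)$.

\begin{table}[ht]
\centering
\caption{Discounted profits, excluding the free quota.}\label{tab2}
\begin{tabular}{lrrrr}
\toprule
Model & Manufacturer & \ Retailers & \ Total & \ Loss$/J^*$\\ \midrule
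Decentralized & 281.2 & 199.1 & 480.3 & 62.0\%\\
Stackelberg & 676.9 & 496.8 & \ 1173.7 & 7.2\%\\
Reputation-indexed, $L=5$ & 556.3 & 707.2 & 1263.5 & 0.13\%\\
Reputation-indexed, $L=20$ & 549.0 & 716.0 & 1265.0 & 0.012\%\\
Limit $L\to\infty$ (not attained) & 546.3 & 718.8 & 1265.1 & 0\\
\bottomrule
\end{tabular}
\end{table}

Already at $L=5$, indexing removes about $98\%$ of the loss left by the Stackelberg model, and both sides earn far more than under decentralization. The manufacturer earns less than it does as a Stackelberg leader. Since the total is larger, a suitable lump-sum franchise fee added to the schedule would make every firm better off than in the Stackelberg model.

\section{Conclusion}

We have studied how far the cooperation model of \cite{cyw} can be improved by changing only the rule for the subsidy rates. Under Assumptions 1--5, the findings are as follows.
\begin{itemize}
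\item No schedule attains the centralized profit. For $\sigma\le1/2$ and $L>L_0$, the least loss with crowding-out at most $L$ is exactly $ar^2/(2\rho(\rho+\delta+L)^2)$.
\item As the loss tends to zero, the division of profit is forced. The retailers receive the share $2\sigma$ and the manufacturer receives $1-2\sigma$.
\item Arbitrarily small losses are compatible with a nonnegative reservation profit for the manufacturer exactly when that profit is at most $(1-2\sigma)J^*$.
\end{itemize}

The analysis has limitations. Proposition~\ref{p3} gives one equilibrium of the schedule and does not assert uniqueness. The lower bounds do not cover history-dependent strategies, or discontinuous Markov strategies such as those of \cite{jw}. As in \cite{cyw}, efforts have no upper bound, and our construction uses large efforts far from the target path. Finally, for $\sigma>1/2$ we show that near-coordination would leave the manufacturer with a negative profit, but we do not decide whether it can be reached at that price.

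\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proof for the centralized and Stackelberg models}\label{appA}

\paragraph{Part (i).}
Completing squares and using \eqref{ric}, we get for all $G$ and $u$
\begin{equation}\label{sq}
\pi(G,u)+W^{*\prime}(G)\Big(\sum_ju_j-\delta G\Big)=\rho W^*(G)-\sum_j\frac{(u_j-u_j^*(G))^2}{2a_j}.
\end{equation}
Thus the total profit of an admissible path equals $W^*$ at its initial state minus the discounted integral of the last sum. The efforts $u^*$ are nonnegative and give the stable drift
\[
f^*(G)=(a+\beta)w-\gamma G .
\]
They are therefore admissible and optimal. For later use, note that
\begin{equation}\label{intG}
\int_0^\infty e^{-\rho t}G^*(t)\,dt=\frac{(a+\beta)w}{\rho(\rho+\gamma)}=\frac{2J^*}s .
\end{equation}

\paragraph{The retailer's equation.}
Under any schedule, retailer $i$'s maximizer in \eqref{hjb} is $u_i=b(V_i')^+/(1-x_i)$. Its own cost is then $V_i'u_i/2$. Put
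\[
f=\sum_ju_j-\delta G,\qquad f_i=f-u_i/2 .
\]
The retailer's HJB equation becomes
\begin{equation}\label{ret}
\rho V_i-\partial_tV_i=r_iG+V_i'f_i .
\end{equation}

\paragraph{Part (ii).}
Suppose $V_i'=D_i$. Choosing $x_i$ amounts to choosing $u_i\ge bD_i$ and paying $u_i^2/(2b)-D_iu_i/2$. Provided $V_0'\ge D_i/2$, the leader's optimal choices are
\begin{equation}\label{lead}
u_0=a(\kappa G+V_0'),\qquad u_i=b(V_0'+D_i/2),\qquad x_i=\frac{2V_0'-D_i}{2V_0'+D_i}.
\end{equation}
Insert $V_0'=\alpha G+w-D$. Since $D\le\sigma w$ and $\sigma\le2/3$, the proviso holds and $x_i\in[0,1)$.

The drift $f_i$ is affine with slope $-\gamma-b\alpha/2$. Hence \eqref{ret} has an affine solution $V_i$ with the stated slope $D_i$. The differences $u_0-u_0^*=-aD$ and $u_i-u_i^*=-b(D-D_i/2)$ are constant. By \eqref{sq}, the total profit $W$ equals $W^*$ minus the constant stated in the proposition. Therefore $V_0=W-\sum_iV_i$ has the derivative we inserted, and all HJB equations hold.

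The loss is at most $(a+\beta)D^2/(2\rho)\le\sigma^2J^*$. Finally, the leader's equation at $G=0$ gives
\[
2\rho V_0(0)=a(w-D)^2+b\sum_i(w-D+D_i/2)^2\ge(a+\beta)(1-\sigma)^2w^2.\qquad\blacksquare
\]

\section{Proof of the lower bounds}\label{appB}

Fix a regular equilibrium with crowding-out at most $L$. Constants $C$ in this appendix depend only on the model parameters.

\paragraph{Step 1: the retailers' marginal values.}
Let $X$ and $X_i$ be the trajectories of $f$ and $f_i$ from $(t,G)$. Since $f_i\le f$ and $f_i(\cdot,0)\ge0$, we have $0\le X_i\le X$. Hence $e^{-\rho\tau}V_i(\tau,X_i(\tau))\to0$, and \eqref{ret} gives
\begin{equation}\label{virt}
V_i(t,G)=r_i\int_t^\infty e^{-\rho(\tau-t)}X_i(\tau)\,d\tau\ge0 .
\end{equation}
The gap $h>0$ between two trajectories of $f_i$ satisfies $\dot h\ge-(\delta+L)h$. It follows that
\begin{equation}\label{Dlow}
V_i'\ge\frac{r_i}{K+L}>0,\qquad V_i'=\frac{(1-x_i)u_i}b\le\frac{u_i}b .
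\end{equation}

\paragraph{Step 2: an auxiliary trajectory.}
Let $H(u)=\pi(G,u)+W'\sum_ju_j$. Its maximizer over nonnegative efforts is
\[
v_0=a(\kappa G+W')^+,\qquad v_i=b(W')^+ .
\]
Strong concavity gives $H(v)-H(u)\ge\sum_j(u_j-v_j)^2/(2a_j)$.

The functions $v_j$ are continuous and nonnegative. By Peano's theorem there is a nonnegative solution, defined on a maximal interval, of
\[
\dot\Gamma=\sum_jv_j(t,\Gamma)-\delta\Gamma,\qquad\Gamma(0)=0 .
\]
Unless stated otherwise, functions below are evaluated at $(t,\Gamma(t))$.

The sum of the HJB equations is $\rho W-\partial_tW=H(u)-\delta GW'$. Combining this with \eqref{sq}, applied to the efforts $v$, gives
\[
\rho\ell-\frac{d\ell}{dt}=\sum_j\frac{(v_j-u_j^*)^2}{2a_j}+H(v)-H(u)\ \ge\ I,
\]
where
\[
I:=\sum_j\frac{(v_j-u_j^*)^2+(u_j-v_j)^2}{2a_j}\ \ge\ \sum_j\frac{(u_j-u_j^*)^2}{4a_j}.
\]
Since $\ell\ge0$, for every $T$ in the interval of existence we obtain
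\begin{equation}\label{key}
\int_0^Te^{-\rho t}I\,dt\le\ell_0 .
\end{equation}

Put $E=\sum_j(v_j-u_j^*)$. Then $E^2\le2(a+\beta)I$ and
\[
\frac d{dt}(\Gamma-G^*)=-\gamma(\Gamma-G^*)+E .
\]
So $\Gamma$ cannot blow up in finite time, and \eqref{key} holds with $T=\infty$. Young's convolution inequality gives $\|\Gamma-G^*\|\le\|E\|/(\gamma+\rho/2)$. Also $\sum_jv_j=(a+\beta)w+(\delta-\gamma)\Gamma+E$. Hence
\begin{equation}\label{norms}
\|\Gamma-G^*\|\le C\sqrt{\ell_0},\qquad\Big\|\sum_jv_j\Big\|\le C\big(1+\sqrt{\ell_0}\big).
\end{equation}

\paragraph{Step 3: part (i).}
If $u_0>0$, then $u_0=a(\kappa G+V_0')$, so $v_0-u_0=a\sum_iV_i'$. If $u_0=0$, then $|u_0-u_0^*|\ge aW^{*\prime}$. Thus at each time
\begin{equation}\label{cases}
I\ge\frac a2\Big(\sum_iV_i'\Big)^2\qquad\text{or}\qquad I\ge\frac a4\big(W^{*\prime}\big)^2\ge\frac{aw^2}4 .
\end{equation}
Together with \eqref{Dlow} and \eqref{key}, this proves \eqref{lb}.

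\paragraph{Step 4: part (ii).}
We always have $|u_i/b-W^{*\prime}|\le2\sqrt{I/b}$. In the first case of \eqref{cases}, $V_i'\le\sqrt{2I/a}$. In the second case, $V_i'\le u_i/b\le2\sqrt{I/a}+2\sqrt{I/b}$. In both cases,
\begin{equation}\label{Dup}
V_i'\le2\big(a^{-1/2}+b^{-1/2}\big)\sqrt I .
\end{equation}
If $x_i\le\bar x$, then $(1-\bar x)u_i/b\le V_i'$. Therefore
\[
(1-\bar x)w\le V_i'+2\sqrt{I/b}\le\big(2a^{-1/2}+4b^{-1/2}\big)\sqrt I .
\]
Squaring and applying \eqref{key} proves (ii).

\paragraph{Step 5: part (iii).}
Integrating \eqref{ret} along $\Gamma$ gives
\[
V_i(0,0)=e^{-\rho T}V_i(T,\Gamma(T))+\int_0^Te^{-\rho t}\Big[r_i\Gamma+V_i'\Big(\sum_ju_j-\frac{u_i}2-\sum_jv_j\Big)\Big]dt .
\]
The quantities $V_i$, $V_i'$ and $\sum_ju_j-u_i/2$ are nonnegative. Moreover, $\|V_i'\|\le C\sqrt{\ell_0}$ by \eqref{Dup} and \eqref{key}. Using \eqref{intG} and \eqref{norms}, we get
\[
V_i(0,0)\ge r_i\int_0^\infty e^{-\rho t}\Gamma\,dt-\|V_i'\|\,\Big\|\sum_jv_j\Big\|
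\ge\frac{2r_i}sJ^*-C\big(\sqrt{\ell_0}+\ell_0\big).
\]

For the opposite inequality, let $X$ be the equilibrium trajectory from $(0,0)$. Along $X$, identity \eqref{sq} gives $\|\sum_j(u_j-u_j^*)\|^2\le2(a+\beta)\ell_0$. As in Step 2, this implies $\|X-G^*\|\le C\sqrt{\ell_0}$. The retailer's cost is nonnegative, so
\[
V_i(0,0)\le r_i\int_0^\infty e^{-\rho t}X\,dt\le\frac{2r_i}sJ^*+C\sqrt{\ell_0}.
\]
The bound for the manufacturer follows from $V_0(0,0)=J^*-\ell_0-\sum_iV_i(0,0)$. $\blacksquare$

\section{Proof for the reputation-indexed subsidy model}\label{appC}

We define the efforts first, then the value functions, and finally the rates that support them. Write $U=\sum_iu_i$, $z=G-G^*(t)$ and $\chi=1-1/(2n)$. By \eqref{ric}, $d\le r/K\le w/2$. Hence the right side of \eqref{lb} equals \eqref{opt}, and it remains only to construct the equilibrium.

\paragraph{Step 1: efforts in the lower region.}
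Put
\[
\psi(\eta)=\sqrt{\beta\eta\big((a+\beta)\eta+\rho+2\gamma\big)}\ \ge\ \xi\beta\eta .
\]
Choose $\eta_-,\eta_+>0$ such that
\begin{equation}\label{eta}
(a+\chi\beta)\eta_\pm\mp\chi\psi(\eta_\pm)=L+a\nu+\chi\beta\alpha .
\end{equation}
Both equations have solutions. Indeed, the left sides vanish at $0$, and they tend to infinity because $\psi(\eta)/\eta\to\sqrt{\beta(a+\beta)}\le\beta+a/2$.

Equation \eqref{eta} gives $(a+\beta)\eta_+>L$. Since $L>L_0$, it follows that
\begin{equation}\label{etab}
\eta_+>\nu,\qquad\psi(\eta_+)\le(a+\beta)\eta_+ .
\end{equation}
Let $\eta=\eta_+$ for $z\ge0$ and $\eta=\eta_-$ for $z<0$. Abbreviate $\psi=\psi(\eta)$ and $y=\eta z$. Define
\[
\bar z(t)=\frac{\nu G^*(t)+w-d}{\eta_+-\nu}>0,\qquad g(t)=G^*(t)+\bar z(t).
\]
Both functions are smooth, bounded and nondecreasing. In the \emph{lower region} $G\le g(t)$, set
\begin{equation}\label{low}
u_0=a(\nu G+w-d-y),\qquad U=\beta(\alpha G+w-y)+\psi|z|,\qquad u_i=U/n .
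\end{equation}
Then $u_0\ge0$, with equality on $G=g(t)$. Also $u_i\ge bw$, because $\psi|z|\ge\beta y$. By \eqref{eta}, the function $u_0+\chi U=\sum_ju_j-u_i/2$ has slope exactly $-L$ in $G$.

Along the drift $f$,
\begin{equation}\label{zdot}
\dot z=-ad-\gamma z-(a+\beta)y+\psi|z| .
\end{equation}
By \eqref{etab}, the right side is decreasing in $z$, and it is at most $-ad$ for $0\le z\le\bar z$. Since $f_i\le f$, trajectories of $f$ and of each $f_i$ can cross the curves $G=G^*(t)$ and $G=g(t)$ only downwards and transversally. So each trajectory meets each curve at most once, and the lower region is forward invariant.

\paragraph{Step 2: efforts in the upper region.}
Above $g(t)$, formula \eqref{low} would make $u_0$ negative. There we set $u_0=0$ and let promotion grow fast enough to make this choice optimal.

Let $\Theta_1=\beta\kappa(\rho+2\delta+\beta\kappa)$. Choose $k_1,k_2$ with $\delta<k_2<\delta+\rho/2<k_1<K$ and
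\begin{equation}\label{ks}
(k_2+\beta\kappa)^2>\Theta_1,\qquad\xi(k_1+\beta\kappa)\ge(1+\gamma/L)(K+\beta\kappa).
\end{equation}
This is possible because $(\delta+\rho/2+\beta\kappa)^2>\Theta_1$ and $1+\gamma/L<\xi$.

Take a smooth function $\varphi$ with $\varphi(0)=0$ and $k_2\le\varphi'\le k_1$, such that $\varphi'=k_1$ on $[0,M]$ and $\varphi'=k_2$ on $[M+1,\infty)$. The constant $M$ is fixed below. In the \emph{upper region} $\zeta:=G-g(t)\ge0$, set
\begin{equation}\label{up}
u_0=0,\qquad u_i=\frac{U(t,g(t))}n+\frac{r_i}r\,\varphi(\zeta).
\end{equation}
The efforts are now continuous and uniformly Lipschitz in $G$. They satisfy $u_i\ge bw$ everywhere, and crowding-out is at most $L$. Since $f\le C+(k_2-\delta)G$ with $k_2-\delta<\rho/2$, all generated paths are admissible.

Define
\[
S=U+\beta(\kappa G-d),\qquad\Theta(G)=\beta\big(s-(K+\beta\kappa)d\big)+\Theta_1G .
\]
We claim that, for large $M$,
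\begin{equation}\label{M}
S\,(\varphi'+\beta\kappa)\ge\Theta(G)\quad\text{throughout the upper region.}
\end{equation}
From \eqref{ric} we have $(a+\beta)\nu=\delta+\beta\kappa-\gamma$ and $\Theta_1=\beta\nu(K+\beta\kappa+\gamma)$. These identities give
\[
\Theta(G)/\beta=(K+\beta\kappa)(\nu G+w-d)-\nu f^*(G).
\]
At $G=g(t)$ we have
\[
\nu G+w-d=y,\qquad S=\psi\bar z\ge\xi\beta y,\qquad f^*(G)\ge-\gamma\bar z=-\gamma y/\eta_+ .
\]
Moreover, $\nu/\eta_+\le(a+\beta)\nu/L\le(K+\beta\kappa)/L$. By \eqref{ks},
\[
\Theta(g)\le\beta(K+\beta\kappa)(1+\gamma/L)\,y\le S\,(k_1+\beta\kappa),
\]
which is \eqref{M} at $\zeta=0$.

For $0\le\zeta\le M$, the left side of \eqref{M} has slope $(k_1+\beta\kappa)^2>\Theta_1$, so the inequality persists. For $\zeta\ge M$, the left side is at least $(k_2+\beta\kappa)^2\zeta$, while the right side is $\Theta(g(t))+\Theta_1\zeta$. Since $g$ is bounded, \eqref{ks} shows that a single large $M$ works for all $t$. This proves the claim.

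\paragraph{Step 3: value functions.}
Let $W$ be the discounted integral of $\pi(G,u(t,G))$ along the trajectory of $f$. Define $V_i$ by \eqref{virt}, and put $V_0=W-\sum_iV_i$.

Both $W$ and $V_i$ have the form
\[
V(t,G)=\int_t^\infty e^{-\rho(\tau-t)}h(\tau,X(\tau))\,d\tau,\qquad\dot X=F(\tau,X),\quad X(t)=G .
\]
Here $h$ and $F$ are locally Lipschitz, and they are $C^1$ off the two curves of Step 1. A trajectory meets those curves at no more than two times. Dominated convergence therefore shows that $\partial X(\tau)/\partial G=\exp\int_t^\tau F_G$, and that this derivative is continuous in the initial point. In the same way,
\begin{equation}\label{der}
V'(t,G)=\int_t^\infty h_G(\tau,X(\tau))\exp\Big(-\int_t^\tau(\rho-F_G)\Big)d\tau
\end{equation}
exists and is continuous, provided the integrand has a locally uniform integrable bound. We check this in both cases.

For $V_i$ we have $h_G=r_i$. In the lower region $\rho-F_G=K+L$. In the upper region
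\[
\rho-F_G=K-\Big(1-\frac{r_i}{2r}\Big)\varphi'\in\Big[\frac{Kr_i}{2r},\,K\Big].
\]
This gives the required bound, and also
\begin{equation}\label{Di}
\frac{r_i}{K+L}\le V_i'\le\frac{2r}K .
\end{equation}
By forward invariance, the first inequality is an equality in the lower region.

For $W$ we have $|h_G|\le C(1+X)$ and $F_G\le k_1-\delta$. Choose $G_1$ so large that $f>0$ and $f_G=k_2-\delta$ whenever $G\ge G_1$. A trajectory is bounded by $G_1$ until it enters $[G_1,\infty)$, and it never leaves that set afterwards. There both $1+X$ and $\partial X/\partial G$ grow at exponential rate at most $k_2-\delta$. Hence
\begin{equation}\label{dom}
(1+X(\tau))\exp\int_t^\tau f_G\le C(1+G)e^{\lambda(\tau-t)},
\end{equation}
where $\lambda=\max\{k_1-\delta,\,2(k_2-\delta)\}<\rho$. This gives the required bound, and $|W'|\le C(1+G)$.

Differentiating $V$ along trajectories now gives $\partial_tV=\rho V-h-V'F$, which is continuous. Thus every $V_j$ is $C^1$. The bound $f\le C+(k_2-\delta)G$ gives $|V_j|\le C(1+G^2)$. Equation \eqref{ret} holds, and
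\begin{equation}\label{Weq}
\rho W-\partial_tW=\pi+W'f .
\end{equation}

\paragraph{Step 4: the loss.}
In the lower region, \eqref{low}, \eqref{zdot} and the definition of $\psi$ give
\begin{align*}
\sum_j\frac{(u_j-u_j^*)^2}{2a_j}
&=\frac a2(d+y)^2+\frac{(\psi|z|-\beta y)^2}{2\beta}\\
&=\frac{ad^2}2+\frac\rho2zy+y\big(ad+\gamma z+(a+\beta)y-\psi|z|\big)\\
&=\Big(\rho-\frac d{dt}\Big)\Big(\frac{ad^2}{2\rho}+\frac{\eta z^2}2\Big).
\end{align*}
Trajectories stay in this region, where $z$ is bounded. By \eqref{sq},
\begin{equation}\label{Wlow}
W=W^*-\frac{ad^2}{2\rho}-\frac{\eta z^2}2\qquad\text{for }G\le g(t).
\end{equation}
At $(0,0)$ we have $z=0$, which gives \eqref{opt}.

\paragraph{Step 5: the schedule and the retailers' optimality.}
Define
\[
x_i(t,G)=1-\frac{b\,V_i'(t,G)}{u_i(t,G)} .
\]
These functions are continuous. Since $\sigma\le1/2$, \eqref{Di} gives
\[
0<V_i'\le\frac{2r}K\le\frac sK\le w\le\frac{u_i}b .
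\]
Hence $x_i\in[0,1)$. By construction $u_i$ is retailer $i$'s maximizer, so \eqref{ret} is its HJB equation.

\paragraph{Step 6: the manufacturer's optimality.}
Subtracting the retailers' equations from \eqref{Weq} gives $\rho V_0-\partial_tV_0=\pi_0+V_0'f$. It remains to show that $u_0=a(\kappa G+V_0')^+$.

In the lower region, $\sum_iV_i'=d$. Then \eqref{Wlow} gives
\[
\kappa G+V_0'=\nu G+w-y-d=u_0/a .
\]

In the upper region, put $Z=W'+\kappa G-d$. By \eqref{Di}, $\kappa G+V_0'\le Z$, so it suffices to prove $Z\le0$. By \eqref{Wlow}, $Z=0$ on the curve $G=g(t)$.

Since $\sum_i(r_i/r)^2\ge1/n$, the total flow $h=\pi(G,u(t,G))$ satisfies
\[
h_G=s-\frac{\varphi'}b\sum_i\frac{r_i}ru_i\le s-\frac{\varphi'U}\beta .
\]
Along a trajectory of $f$ in the upper region, \eqref{der} gives $\frac d{d\tau}W'=(K-\varphi')W'-h_G$. Therefore
\begin{align*}
\dot Z&\ge(K-\varphi')(Z+d-\kappa G)-s+\frac{\varphi'U}\beta+\kappa(U-\delta G)\\
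&=(K-\varphi')Z+\frac{S(\varphi'+\beta\kappa)-\Theta(G)}\beta\\
&\ge(K-\varphi')Z,
\end{align*}
where the last step is \eqref{M}. So $Z(\tau)\exp\big(-\int_t^\tau(K-\varphi')\big)$ is nondecreasing.

If the trajectory reaches $G=g$, this quantity is zero at that time. Otherwise it tends to zero, by $|Z|\le C(1+G)$ and \eqref{dom}. In both cases its initial value is at most zero. Hence $Z\le0$, and the strategies form a regular equilibrium.

\paragraph{Step 7: the division of profit.}
Let $R(t)=\sum_iV_i(t,G^*(t))$. On this curve,
\[
\sum_iV_i'=d,\qquad f=\dot G^*-ad,\qquad u_i=b(\alpha G^*+w).
\]
Summing \eqref{ret} over the retailers gives
\[
\rho R-\dot R=rG^*-ad^2-\frac{bd}2(\alpha G^*+w).
\]
Since $R$ is bounded, integrating and using \eqref{intG} yields
\[
R(0)=2\sigma J^*-\frac{ad^2}\rho-\frac{bd}2\Big(\frac w\rho+\frac{2\alpha J^*}s\Big).
\]
Finally, $V_0(0,0)=J^*-\ell_0-R(0)$, which is \eqref{v0}. $\blacksquare$

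\end{document}
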